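\documentclass[10pt]{article}
\usepackage[margin=3.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\head}[1]{\medskip\noindent{\itshape\bfseries #1}}

\title{\bf Optimal constants in confidence intervals\\ for nonparametric regression}
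\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the best constant in the Vapnik--Chervonenkis bound for the $L^2$-error of truncated least squares, for arbitrary hypotheses and independent, possibly nonstationary samples. It is the constant already required by a single hypothesis. This sharpens the main theorem of Barrera (2022) for all values of its parameters, and it lowers the numerical constant given there from $3292$ to $15.4$.

We also obtain a bound in terms of the observed covering number, and the exact worst-case asymptotics of least squares over families of given VC-dimension. The proofs use no symmetrization. The same method gives the Vapnik--Chervonenkis inequality, for deviations up to $1/6$, with Hoeffding's exponent and without enlarging the sample.
\end{abstract}

{\hypersetup{linkcolor=black}\tableofcontents}

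\section{Introduction}

This paper concerns the main theorem of \cite{Bar22}, a bound in probability for least squares regression with $n$ independent observations and responses truncated to $[-B,B]$. Let $\cE(g)$ be the average squared $L^2$-distance from $g$ to the conditional expectations of the responses, and let $\hE(g)$ be the empirical excess loss of $g$. Let $\tilde g$ and $\hat g$ minimize $\cE$ and $\hE$ over a family $\cG$, and let $T_B$ denote truncation at level $B$. For fixed values of its parameters, among them $\lambda>1$, \cite[Theorem 4.1]{Bar22} gives
\begin{align}
\label{eq:intro}
\cE(T_B\hat g)\le\lambda\hE(\tilde g)+K\,\frac{B^2}{n}\log\frac{\E\,\cN_1(T_B\cG,X_{1:n},r)}{\delta}+O\Big(\frac{B^2}{n}\Big)
\end{align}
with probability at least $1-\delta$. Here $\cN_1$ is the empirical $L^1$ covering number, the radius $r$ is of order $B/n$, and $K\ge32\lambda(2\lambda-1)^2/(\lambda-1)$.

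Inequalities of this kind go back to \cite{LBW96} and \cite[Theorem 11.4]{GKKW02}. They were extended to nonstationary samples, with smaller constants, in \cite{BG19}, and to mixing samples in \cite{BG21}. Their order of magnitude cannot be improved for general families, so the length of the resulting confidence interval is decided by $K$. We determine the smallest possible $K$. It is a number $K(\lambda)$, defined by an elementary inequality in two real variables, which satisfies
\begin{align}
\label{eq:Kbounds}
2\,\frac{\lambda^2}{\lambda-1}\le K(\lambda)\le\frac83\,\frac{\lambda^2}{\lambda-1}.
\end{align}
Theorem \ref{thm:main} proves \eqref{eq:intro} with $K=K(\lambda)$ for every $n$, every family and every radius, with last term $40(\lambda+1)Br$. It also allows $\cN_1$ to be replaced by a smaller covering number which incorporates chaining. Theorem \ref{thm:opt} shows that $K(\lambda)$ cannot be lowered, even for i.i.d.\ samples. For $\lambda\le3/2$, Theorem \ref{thm:obs} replaces the expected covering number, which depends on the unknown design, by the observed one; its coefficient grows by a factor $1+\epsilon$ only. Finally, Theorem \ref{thm:vcasy} shows that the worst-case risk of well-specified least squares over families of VC-dimension $V$ is asymptotic to $(\min_\lambda K(\lambda))B^2(V/n)\log(n/V)$.

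For finite families, sharp constants follow from Chernoff's method and the union bound. The difficulty lies with infinite families. Random covering numbers are normally introduced by symmetrization with a second sample, and this step loses a factor in the exponent. The loss has been studied most closely for deviations of size $\epsilon$ of empirical frequencies. The exponent $n\epsilon^2/8$ of \cite{VC71} was raised to about $n\epsilon^2$ by counting traces on $2n$ points (see \cite[Chapter 4]{Vap98}). Hoeffding's exponent $2n\epsilon^2$ was reached in \cite{Dev82} by counting traces on $n^2$ points, and in \cite{Tal94} for VC classes, with an unspecified constant in the prefactor. Second samples of intermediate size are used in \cite{Cat07}. Our argument instead reduces the uniform bound to an inequality about one observation. It gives Hoeffding's exponent with the expected number of traces on the $n$ sample points themselves (Theorem \ref{thm:vc}). We know of no earlier bound of this form.

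Another line of work improves \eqref{eq:intro} by localization \cite{BBM05,LRS15,KRV22} or, for linear spaces and in expectation, by a leave-one-out argument \cite{MVZ21}. For particular families these methods remove a logarithmic factor, and our claims of optimality are not about individual families: they concern bounds that hold for all of them.

Several of our tools come from elsewhere. Exponential moments of the excess loss are used as in \cite{Zha06}. Their supremum over a family is essentially a Shtarkov integral \cite{Sht87}; this was exploited in \cite{GM19}, where that integral is bounded through Rademacher complexities. Replacing one coordinate at a time is the scheme of the usual proof of the contraction principle. The functional of Section \ref{sec:lap} is an $\ell^1$ analogue of the Wills functional \cite{Vit96,Mou23,PZ26}.

\subsubsection*{Organization of the paper}
Section \ref{sec:pre} fixes the notation and proves the reduction to one observation, with its application to empirical frequencies. Section \ref{sec:lap} studies the integral that replaces the number of traces for real-valued functions. Section \ref{sec:ls} contains the bounds for least squares and their comparison with \cite{Bar22}. Section \ref{sec:opt} proves their optimality.

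\section{Conventions and a preliminary observation}
\label{sec:pre}

We collect the notation in Section \ref{sec:not}. Section \ref{sec:ten} gives the lemma that takes the place of symmetrization, and applies it in the simplest case.

\subsection{Notation}
\label{sec:not}

\head{Families of functions.} Throughout, $S$ is a Polish space and $x_{1:n}=(x_1,\dots,x_n)$. For a family $\cF$ of Borel functions $S\to\R$ we write
\[
\cF(x_{1:n}):=\{(f(x_1),\dots,f(x_n)):f\in\cF\}\subset\R^n .
\]
Families are nonempty and, as in \cite{Bar22}, \emph{pointwise measurable}: each member is the pointwise limit of a sequence from a fixed countable subfamily. We put $T_By:=\min\{\max\{y,-B\},B\}$ and $T_B\cF:=\{T_Bf:f\in\cF\}$.

\head{Rademacher complexity.} For a bounded set $A\subset\R^n$ we let $\cR(A):=\E\sup_{v\in A}\sum_kU_kv_k$, where $U_{1:n}$ are independent uniform signs.

\head{Covering numbers.} For $r\ge0$, $\cN_1(\cF,x_{1:n},r)$ is the least number of closed balls of radius $r$, for the distance $n^{-1}\sum_k|v_k-v_k'|$, that cover $\cF(x_{1:n})$. We let $\cN_\cR(\cF,x_{1:n},r)$ be the least number of sets $A$ with $\cR(A)\le nr$ that cover $\cF(x_{1:n})$. Each of the above balls is such a set, and therefore
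\begin{align}
\label{eq:NR}
\cN_\cR(\cF,x_{1:n},r)\le\cN_1(\cF,x_{1:n},r).
\end{align}
Expectations of covering numbers are outer expectations where necessary.

\subsection{Reduction to one observation}
\label{sec:ten}

\begin{lem}
\label{lem:ten}
Let $Z_{1:n}$ be independent random elements, $\cF$ a finite set and $\nu$ a $\sigma$-finite measure. Let $w_{f,k}(z)$ and $\kappa_{f,k}(z,\xi)$ be nonnegative measurable functions. Assume that, for every $k$ and every $\pi\in[0,\infty)^\cF$,
\begin{align}
\label{eq:one}
\E\max_f\pi_fw_{f,k}(Z_k)\le\E\int\max_f\pi_f\kappa_{f,k}(Z_k,\xi)\,\nu(d\xi).
\end{align}
Then
\[
\E\max_f\prod_{k=1}^nw_{f,k}(Z_k)\le\E\int\max_f\prod_{k=1}^n\kappa_{f,k}(Z_k,\xi_k)\,\nu^{\otimes n}(d\xi_{1:n}).
\]
\end{lem}

\begin{proof}
For $0\le k\le n$ let
\begin{align}
\label{eq:hyb}
H_k:=\int\max_f\prod_{i\le k}\kappa_{f,i}(Z_i,\xi_i)\prod_{i>k}w_{f,i}(Z_i)\,\nu^{\otimes k}(d\xi_{1:k}).
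\end{align}
Fix $k\ge1$ and $\xi_{1:k-1}$, and condition on $(Z_i)_{i\ne k}$. By independence, \eqref{eq:one} applies to the weights
\begin{align}
\label{eq:weights}
\pi_f=\prod_{i<k}\kappa_{f,i}(Z_i,\xi_i)\prod_{i>k}w_{f,i}(Z_i).
\end{align}
Integration gives $\E H_{k-1}\le\E H_k$. Hence $\E H_0\le\E H_n$.
\end{proof}

\begin{thm}
\label{thm:vc}
Let $X_{1:n}$ be independent random elements of $S$. Let $\cC$ be a family of Borel sets whose indicators form a pointwise measurable family $\cF$. For $0<\epsilon\le1/6$,
\[
\PP\Big(\sup_{C\in\cC}\frac1n\sum_{k=1}^n\big(\un_C(X_k)-\PP(X_k\in C)\big)\ge\epsilon\Big)\le\E\,|\cF(X_{1:n})|\;e^{-2n\epsilon^2}.
\]
\end{thm}

\begin{proof}
Put $t=4\epsilon<\log2$ and $w_{C,k}=\exp\big(t(\un_C(X_k)-\PP(X_k\in C))-t^2/8\big)$. By Markov's inequality, it is enough to prove that $\E\sup_C\prod_kw_{C,k}\le\E|\cF(X_{1:n})|$. By pointwise measurability and monotone convergence we may take $\cC$ finite.

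Let $\cC'\subset\cC$ be nonempty, with union $C^+$ and intersection $C^-$, and let $s=\PP(X_k\in C^+\setminus C^-)$. Then $w_{C,k}\le e^{ts}w_{C^+,k}$ for $C\in\cC'$, and $\E w_{C^+,k}\le1$ by Hoeffding's lemma. Thus
\[
\E\max_{C\in\cC'}w_{C,k}\le2^s\le1+s=\E\,|\{\un_C(X_k):C\in\cC'\}|.
\]
Given weights $\pi$, we apply this to their level sets, with $\max\emptyset=0$:
\[
\E\max_C\pi_Cw_{C,k}\le\int_0^\infty\E\max_{C:\pi_C>\tau}w_{C,k}\,d\tau\le\E\sum_{\xi\in\{0,1\}}\max_C\pi_C\un_{\{\un_C(X_k)=\xi\}}.
\]
This is \eqref{eq:one} for the counting measure on $\{0,1\}$. The integral in the conclusion of Lemma \ref{lem:ten} is then $|\cF(X_{1:n})|$.
\end{proof}

\begin{rem}
Some restriction on $\epsilon$ is necessary. Consider finite unions of intervals with rational endpoints, and uniform samples on $[0,1]$. Almost surely the supremum equals $1$ and $|\cF(X_{1:n})|=2^n$, whereas $2^ne^{-2n}<1$.
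\end{rem}

\section{Complexity estimates via the Laplace kernel}
\label{sec:lap}

For real-valued functions we shall use Lemma \ref{lem:ten} with the Laplace density $\ell(\xi):=\frac L2e^{-L|\xi|}$, where $L>0$. The resulting complexity of a bounded set $A\subset\R^n$ is
\[
W(A):=\int_{\R^n}\sup_{v\in A}\prod_{k=1}^n\ell(\xi_k-v_k)\,d\xi .
\]
We bound $W$ from above in Section \ref{sec:Wup}. Section \ref{sec:Wlow} gives the lower bound needed to verify \eqref{eq:one}, and Section \ref{sec:Wcon} treats the fluctuations of $W$ under random sampling.

\subsection{An upper bound by covering numbers}
\label{sec:Wup}

The Gaussian counterpart of the next lemma can be found in \cite{Vit96,Mou23}.

\begin{lem}
\label{lem:Wup}
We have $W(A)\le e^{L\cR(A)}$. Consequently, for a uniformly bounded family $\cF$ and $r\ge0$,
\[
W(\cF(x_{1:n}))\le e^{Lnr}\,\cN_\cR(\cF,x_{1:n},r).
\]
\end{lem}

\begin{proof}
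We show by induction on $n$ that, for every bounded indexed family of vectors $v$ and bounded positive weights $\pi_v$,
\[
\log\int\sup_v\pi_v\prod_{k\le n}\ell(\xi_k-v_k)\,d\xi\le\E\sup_v\Big(\log\pi_v+L\sum_{k\le n}U_kv_k\Big).
\]
The case $n=0$ is trivial. For $n\ge1$ let $A_\pm(\xi_{1:n-1})=\sup_v\pi_ve^{\pm Lv_n}\prod_{k<n}\ell(\xi_k-v_k)$. The integrand is at most $\frac L2\min\{A_+e^{-L\xi_n},A_-e^{L\xi_n}\}$, whose integral in $\xi_n$ is $\sqrt{A_+A_-}$. By the Cauchy--Schwarz inequality, the left-hand side is at most $\frac12\log\int A_++\frac12\log\int A_-$. The induction hypothesis, applied to both terms, proves the claim. The second assertion follows because $W$ is monotone and subadditive.
\end{proof}

\subsection{A lower bound in dimension one}
\label{sec:Wlow}

\begin{lem}
\label{lem:Wlow}
Let $(v_f,\pi_f)_{f\in\cF}$ be a finite family in $\R\times(0,1]$ with $\pi_{f_0}=1$. For $0<\tau<1$ put
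\[
m_\tau:=\tfrac12\max_{f:\pi_f>\tau}\big(L|v_f-v_{f_0}|+\log\pi_f\big)\ge0 .
\]
Then
\[
\int_\R\max_f\pi_f\ell(\xi-v_f)\,d\xi\ge\int_0^1(2-e^{-m_\tau})\,d\tau .
\]
\end{lem}

\begin{proof}
Write $a_f=\log(1/\pi_f)$ and $d_f=(L|v_f-v_{f_0}|-a_f)/2$. For $s>0$, the set where $\max_f\pi_fe^{-L|\xi-v_f|}>e^{-s}$ is the union of the open intervals $I_f$ with centre $v_f$ and radius $(s-a_f)_+/L$. We have $\frac L2|I_{f_0}|=s$. If $s>a_f$ and $d_f>0$, one endpoint of $I_f$ lies at distance $2d_f/L$ outside $I_{f_0}$. In all cases, therefore, $\frac L2|I_f\setminus I_{f_0}|\ge\min\{s-a_f,d_f\}$. By the layer-cake formula, the integral to be estimated is at least
\begin{align*}
&\int_0^\infty e^{-s}\Big(s+\max_f\min\{s-a_f,d_f\}\Big)ds\\
&\qquad=1+\int_0^\infty\!\!\int_0^\infty e^{-s}\,\un_{\{\exists f:\ s>a_f+z,\ d_f>z\}}\,ds\,dz\\
&\qquad=1+\int_0^\infty e^{-z}\max_{f:d_f>z}\pi_f\,dz
=1+\int_0^\infty\!\!\int_0^1e^{-z}\,\un_{\{m_\tau>z\}}\,d\tau\,dz .
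\end{align*}
Integration in $z$ completes the proof.
\end{proof}

\subsection{Concentration}
\label{sec:Wcon}

The following argument is modelled on the one for random VC entropies in \cite[Chapters 3 and 6]{BLM13}.

\begin{lem}
\label{lem:Wcon}
Let $L\le15$, let $\cF$ consist of functions $S\to[-1,1]$, let $X_{1:n}$ be independent, and write $W=W(\cF(X_{1:n}))$. For $\rho,x>0$, with probability at least $1-e^{-x}$,
\[
\log\E W^\rho\le16^\rho(\rho\log W+x).
\]
\end{lem}

\begin{proof}
Let $W_k\ge1$ be the same integral computed without the $k$th coordinate, with $W_1=1$ if $n=1$. Since $\int\ell=1$ and $\int\sup_{|v|\le1}\ell(\xi-v)\,d\xi=1+L$, we have $W_k\le W\le16W_k$. For $n\ge2$,
\[
\sup_v\prod_i\ell(\xi_i-v_i)\le\prod_k\Big(\sup_v\prod_{i\ne k}\ell(\xi_i-v_i)\Big)^{1/(n-1)},
\]
so the functional Loomis--Whitney inequality gives $W^{n-1}\le\prod_kW_k$. Hence $\zeta=\log_{16}W$ and $\zeta_k=\log_{16}W_k$ satisfy
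\[
0\le\zeta-\zeta_k\le1,\qquad\sum_k(\zeta-\zeta_k)\le\zeta ,
\]
and $\zeta_k$ does not depend on $X_k$. For such self-bounding functions, \cite[Theorem 6.12]{BLM13} states that $\log\E e^{s\zeta}\le(e^s-1)\E\zeta$ for all real $s$. The choice $s=\rho\log16$ gives $\log\E W^\rho\le(16^\rho-1)\E\zeta$. The choice $s=-\rho\log16$ and Markov's inequality give $(1-16^{-\rho})\E\zeta\le\rho\log W+x$ with probability at least $1-e^{-x}$. The two bounds together prove the lemma.
\end{proof}

\section{Confidence intervals for truncated least squares}
\label{sec:ls}

We define $K(\lambda)$ in Section \ref{sec:set}, prove the main theorem in Section \ref{sec:dev}, and discuss it in Section \ref{sec:rem}. Sections \ref{sec:obs} and \ref{sec:bou} give the versions with an observed complexity and with a deterministic approximation term.

\subsection{Setting and the constant $K(\lambda)$}
\label{sec:set}

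Let $Z_k=(X_k,Y_k)$, $1\le k\le n$, be independent random elements of $S\times[-B,B]$.\footnote{In \cite[Section 4.1]{Bar22} the responses are arbitrary but enter only through $T_BY_k$. Our $Y_k$ is that truncated response, so the settings are the same.} Choose $\phi_k:S\to[-B,B]$ with $\phi_k(X_k)=\E[Y_k|X_k]$, and define
\begin{gather*}
h_{g,k}(x,y):=(g(x)-y)^2-(\phi_k(x)-y)^2,\qquad\hE(g):=\frac1n\sum_{k=1}^nh_{g,k}(Z_k),\\
\cE(g):=\frac1n\sum_{k=1}^n\int(g-\phi_k)^2\,d\PP_{X_k}.
\end{gather*}
For deterministic $g$ we have $\E\hE(g)=\cE(g)$. Since $|Y_k|\le B$, we also have $\hE(T_Bg)\le\hE(g)$. The family of hypotheses $\cG$ need not be bounded. Whenever they appear, $\hat g$ and $\tilde g$ are minimizers of $\hE$ and $\cE$ over $\cG$, assumed to exist, with $\hat g$ chosen measurably.

For $v,\varphi\in[-1,1]$, let $Y_\varphi$ be a random sign with mean $\varphi$, and put $u=v-\varphi$ and $h=(v-Y_\varphi)^2-(\varphi-Y_\varphi)^2$. The Laplace transform of $h$ is
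\begin{align}
\label{eq:psi}
\psi_{v,\varphi}(\eta):=\E e^{-\eta h}=e^{-\eta(v^2-\varphi^2)}\big(\cosh(2\eta u)+\varphi\sinh(2\eta u)\big).
\end{align}
It is convex, with $\psi_{v,\varphi}(0)=1$ and $\psi_{v,\varphi}'(0)=-u^2$. Since $h=u^2-2u(Y_\varphi-\varphi)$, Hoeffding's lemma gives
\begin{align}
\label{eq:hoe}
\psi_{v,\varphi}(\eta)\le e^{-\eta(1-2\eta)u^2}.
\end{align}

\begin{dfn}
For $\lambda>1$, the number $1/K(\lambda)$ is the largest $\theta\ge0$ such that
\begin{align}
\label{eq:defK}
\psi_{v,\varphi}(\lambda\theta)\le1-\theta(v-\varphi)^2\qquad\text{for all }v,\varphi\in[-1,1].
\end{align}
\end{dfn}

By convexity, the numbers $\theta\ge0$ that satisfy \eqref{eq:defK} form a closed interval containing $0$.

\begin{lem}
\label{lem:K}
The bounds \eqref{eq:Kbounds} hold for every $\lambda>1$.
\end{lem}

\begin{proof}
As $v\to0$ we have $\psi_{v,0}(\eta)=1-(\eta-2\eta^2)v^2+O(v^4)$. So \eqref{eq:defK} forces $\theta\le\lambda\theta-2\lambda^2\theta^2$, which is the lower bound.

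For the upper bound, let $0\le\eta\le1/2$ and $\bar v=(v+\varphi)/2$, so that $h=2u(\bar v-Y_\varphi)$. Let $y_\eta$ be the mean of $Y_\varphi$ under the law tilted by $e^{-\eta h}$. The derivative of $y_\eta$ is $2u$ times a variance, which lies in $[0,1]$. Hence $y_\eta$ lies between $\varphi$ and $v$. Now
\[
\psi_{v,\varphi}''(\eta)=4u^2\,\psi_{v,\varphi}(\eta)\,(1+\bar v^2-2\bar vy_\eta).
\]
The last factor is affine in $y_\eta$. At either endpoint $y\in\{\varphi,v\}$ it equals
\[
1+\frac{u^2}4-y^2\le1+\frac{(1+|y|)^2}4-y^2\le\frac43 .
\]
With \eqref{eq:hoe} we obtain $\psi_{v,\varphi}''\le\frac{16}3u^2$ on $[0,1/2]$, and so $\psi_{v,\varphi}(\eta)\le1-(\eta-\frac83\eta^2)u^2$ there. It follows that $\theta=3(\lambda-1)/(8\lambda^2)$ satisfies \eqref{eq:defK}.
\end{proof}

\subsection{The deviation of the $L^2$-error}
\label{sec:dev}

\begin{thm}
\label{thm:main}
Let $\lambda>1$ and $r\ge0$. Write $N=\E\,\cN_\cR(T_B\cG,X_{1:n},r)$ and $\Delta=\sup_{f\in T_B\cG}(\cE(f)-\lambda\hE(f))$. Then
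\begin{align}
\label{eq:mgf}
\E\exp\Big(\frac{n}{K(\lambda)B^2}\big(\Delta-40(\lambda+1)Br\big)\Big)\le N.
\end{align}
Consequently, for $\delta\in(0,1)$, with probability at least $1-\delta$, every $g\in\cG$ satisfies
\begin{align}
\label{eq:main}
\cE(T_Bg)\le\lambda\hE(g)+K(\lambda)\frac{B^2}n\log\frac N\delta+40(\lambda+1)Br .
\end{align}
On this event, in particular,
\begin{align}
\label{eq:mainls}
\cE(T_B\hat g)\le\lambda\hE(\tilde g)+K(\lambda)\frac{B^2}n\log\frac{\E\,\cN_1(T_B\cG,X_{1:n},r)}\delta+40(\lambda+1)Br .
\end{align}
\end{thm}

By homogeneity we take $B=1$ in the proof. We fix
\begin{align}
\label{eq:par}
\theta=1/K(\lambda),\qquad\eta=\lambda\theta,\qquad L=40(\eta+\theta).
\end{align}
The lower bound in \eqref{eq:Kbounds} gives
\begin{align}
\label{eq:parbounds}
\eta\le\frac{\lambda-1}{2\lambda}<\frac12,\qquad\theta\le\eta(1-2\eta),\qquad4(\eta+\theta)\le8\eta(1-\eta)\le2 .
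\end{align}
The first lemma bounds the gain that a family can obtain at a point where its members disagree. What matters is that this gain is less than $\log2$.

\begin{lem}
\label{lem:env}
For $\varphi\in[-1,1]$, the number $\gamma=\E e^{\eta(Y_\varphi-\varphi)^2}-1+\theta(1+|\varphi|)^2$ is at most $0.65$. If $\lambda\le3/2$, it is at most $0.473$.
\end{lem}

\begin{proof}
Put $s=|\varphi|$, $t=2\eta\le1$ and $Q=(Y_\varphi-\varphi)^2/2$. Then $\E Q=(1-s^2)/2$ and
\[
\E e^Q=e^{(1+s^2)/2}(\cosh s-s\sinh s).
\]
With $x=s^2/2$, the power series show that $\cosh s-s\sinh s\le1-x-x^2/2$ and that $e^x(1-x-x^2/2)\le1-x^2$; in both cases the omitted terms are negative. Thus
\[
\E e^Q-1\le\sqrt e\,(1-s^4/4)-1\le0.65-0.4s^4 .
\]
We have $e^{tQ}-1-tQ\le t^2(e^Q-1-Q)$, and $\theta\le t(1-t)/2$ by \eqref{eq:parbounds}. Therefore
\begin{align}
\label{eq:gam}
\gamma\le t^2(0.65-0.4s^4)+t(1-t)(1+s).
\end{align}
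Since $1+s\le1.3+s^2$, this is at most
\[
0.65-\big[0.65(1-t)^2-(1-t)\,ts^2+0.4(ts^2)^2\big].
\]
The quadratic form in brackets is nonnegative, because $4\cdot0.65\cdot0.4>1$. If $\lambda\le3/2$, then $t\le1/3$, and \eqref{eq:gam} is at most $(2.65+2s-0.4s^4)/9\le4.25/9<0.473$.
\end{proof}

We now verify \eqref{eq:one}. The index $k$ is fixed and omitted.

\begin{lem}
\label{lem:one}
Let $\cF$ be a finite family of Borel functions $S\to[-1,1]$, and let $\pi\in(0,1]^\cF$ have maximum $1$. Put
\[
w_f:=\exp\big(\theta\,\E h_f(Z)-\eta h_f(Z)\big),\qquad\Phi_\pi(x):=\int_\R\max_f\pi_f\ell(\xi-f(x))\,d\xi .
\]
Then
\begin{align}
\label{eq:oneA}
\E\max_f\pi_fw_f\le\E\Phi_\pi(X).
\end{align}
If $\lambda\le3/2$, then moreover
\begin{align}
\label{eq:oneB}
\E\max_f\pi_fw_f\le1+\E\log\Phi_\pi(X).
\end{align}
\end{lem}

\begin{proof}
Let $F_f=e^{-\eta h_f(Z)}$ and $D_f=\theta(f(X)-\phi(X))^2$, so that $w_f=F_f\exp(\E D_f)$. These variables are bounded by
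\[
F^*=e^{\eta(Y-\phi(X))^2}\qquad\text{and}\qquad D^*=\theta(1+|\phi(X)|)^2
\]
respectively. Both $F_f$ and $F^*$ are convex in $Y$. Their conditional expectations given $X$ can thus only increase when $Y$ is replaced by a sign with mean $\phi(X)$. By \eqref{eq:defK} and Lemma \ref{lem:env},
\begin{align}
\label{eq:cond}
\E[F_f|X]\le1-D_f,\qquad\E[F^*|X]-1+D^*\le\gamma_0 ,
\end{align}
where $\gamma_0=0.65$ in general and $\gamma_0=0.473$ is allowed if $\lambda\le3/2$. Fix $f_0$ with $\pi_{f_0}=1$. For $|a|\le1$, the function $v\mapsto(v-a)^2$ on $[-1,1]$ is $4$-Lipschitz with values in $[0,4]$. Writing $t_f=|f(X)-f_0(X)|$, we get
\begin{align}
\label{eq:lip}
\log(F_f/F_{f_0})\le4\eta\min\{t_f,1\},\qquad D_f-D_{f_0}\le4\theta\min\{t_f,1\}.
\end{align}

\emph{Step 1: level sets of the weights.} By \eqref{eq:lip} and \eqref{eq:parbounds}, $w_f\le e^2w_{f_0}\le10w_{f_0}$. Hence
\[
\pi_f(1-\pi_f^{1/10})w_f\le\pi_f\log(1/\pi_f)\,w_{f_0}\le(1-\pi_f)w_{f_0}.
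\]
Let $M_\tau=\max_{f:\pi_f>\tau}\pi_f^{1/10}w_f$ for $0<\tau<1$. Then $M_\tau\ge\pi_f^{1/10}w_f$ for $\tau<\pi_f$, and $M_\tau\ge w_{f_0}$ for all $\tau$. So, for every $f$,
\begin{align}
\label{eq:layer}
\pi_fw_f\le\pi_f\,\pi_f^{1/10}w_f+(1-\pi_f)w_{f_0}\le\int_0^1M_\tau\,d\tau .
\end{align}

\emph{Step 2: one level.} Fix $\tau$, and let $m=m_\tau(X)$ be the quantity in Lemma \ref{lem:Wlow} for $v_f=f(X)$. Put $\alpha=\eta/(\eta+\theta)$, so that $4\eta=\alpha L/10$ and $4\theta=(1-\alpha)L/10$. If $\pi_f>\tau$, then $Lt_f+\log\pi_f\le2m$, and \eqref{eq:lip} gives
\begin{align*}
\pi_f^{\alpha/10}F_f&\le\bar F:=\min\{F^*,\ F_{f_0}e^{\alpha m/5}\},\\
D_f+\tfrac{1-\alpha}{10}\log\pi_f&\le\bar D:=\min\{D^*,\ D_{f_0}+(1-\alpha)m/5\}.
\end{align*}
Thus $M_\tau\le\bar F\exp(\E\bar D)$. Set $\Gamma=\E[\bar F|X]-1+\bar D$. The inequality $a\le e^{a-1}$ and Jensen's inequality yield
\begin{align}
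\label{eq:level}
\E M_\tau\le\exp(\E\Gamma)\le\E e^\Gamma .
\end{align}
By \eqref{eq:cond} we have $\Gamma\le\gamma_0$. Since $D_{f_0}\ge0$, we also have
\[
\Gamma\le(1-D_{f_0})e^{\alpha m/5}-1+D_{f_0}+\frac{(1-\alpha)m}5\le e^{\alpha m/5}-1+\frac{(1-\alpha)m}5\le e^{m/5}-1 .
\]

\emph{Step 3: proof of \eqref{eq:oneA}.} We claim that $e^\Gamma+e^{-m}\le2$. For $m\ge5/2$ this follows from
\[
e^{0.65}+e^{-5/2}<1.916+0.083<2 .
\]
For $m\le5/2$ consider the convex function $m\mapsto\exp(e^{m/5}-1)+e^{-m}$. It equals $2$ at $0$, and it is less than $2$ at $5/2$ because $e^{1/2}-1<0.65$. This proves the claim. By \eqref{eq:layer}, \eqref{eq:level} and Lemma \ref{lem:Wlow},
\[
\E\max_f\pi_fw_f\le\E\int_0^1(2-e^{-m_\tau(X)})\,d\tau\le\E\Phi_\pi(X).
\]

\emph{Step 4: proof of \eqref{eq:oneB}.} If $\lambda\le3/2$, we have the stronger bound $\exp(e^\Gamma-1)+e^{-m}\le2$. For $m\ge1.9$ it follows from
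\[
\exp(e^{0.473}-1)+e^{-1.9}<1.84+0.15<2 .
\]
For $m\le1.9$ it follows by convexity as in Step 3, because $e^{1.9/5}-1<0.473$. So $e^\Gamma\le1+\log(2-e^{-m})$. We insert this in \eqref{eq:level} and integrate in $\tau$. The concavity of the logarithm and Lemma \ref{lem:Wlow} then give \eqref{eq:oneB}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\cF\subset T_1\cG$ be finite. Discarding zero weights and normalizing the others, we see that \eqref{eq:oneA} is the hypothesis \eqref{eq:one} for $\kappa_{f,k}((x,y),\xi)=\ell(\xi-f(x))$ and Lebesgue measure. Also $\prod_kw_{f,k}=\exp(\theta n(\cE(f)-\lambda\hE(f)))$. Both $\cE$ and $\hE$ are continuous under bounded pointwise convergence, so $\Delta$ is a supremum over a fixed countable subfamily. Lemma \ref{lem:ten}, monotone convergence and Lemma \ref{lem:Wup} give
\begin{align}
\label{eq:mgfW}
\E e^{\theta n\Delta}\le\E\,W((T_1\cG)(X_{1:n}))\le e^{Lnr}N .
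\end{align}
As $L=40(\lambda+1)\theta$, this is \eqref{eq:mgf}. Markov's inequality and $\hE(T_Bg)\le\hE(g)$ give \eqref{eq:main}. Finally, \eqref{eq:mainls} follows from $\hE(\hat g)\le\hE(\tilde g)$ and \eqref{eq:NR}.
\end{proof}

\subsection{Remarks on Theorem \ref{thm:main}}
\label{sec:rem}

\begin{rem}[Comparison with \cite{Bar22}]
\label{rem:comp}
Theorem 4.1 of \cite{Bar22} has a further parameter $c>1$. It states that $\cE(T_B\hat g)\le\lambda\hE(\tilde g)+R_\delta$ with probability at least $1-\delta$, where
\begin{gather*}
R_\delta=\max\Big\{\epsilon_n,\ \frac1{nb}\log\frac{2(c+1)(2c+3)\,\E\,\cN_1(T_B\cG,X_{1:n},r_c)}\delta\Big\},\\
\epsilon_n=8B^2\Big(\sqrt{(\lambda-1)^2+c(c+1)\lambda^2/n}-(\lambda-1)\Big),\qquad r_c=\frac{(1-1/c)\,\epsilon_n}{32B(\lambda(c-1)+1)},
\end{gather*}
and $b=b(c,\lambda)$ satisfies $1/b\ge32B^2\lambda(2\lambda-1)^2/(\lambda-1)$. With $r=r_c$, the remainder in \eqref{eq:mainls} is smaller than $R_\delta$ whenever the latter is finite, for all $n,c,\lambda,\delta$ and $\cG$.

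Indeed, its logarithmic term is at most $R_\delta/12$ by \eqref{eq:Kbounds}. Its last term is at most $5\epsilon_n/(2c)$, and hence at most $5R_\delta/8$ if $c\ge4$. For $c\le4$ put $\Lambda=B^2\lambda^2/((\lambda-1)n)$. Then $\epsilon_n\le4c(c+1)\Lambda$, so the last term is at most $50\Lambda$, while $R_\delta\ge32\Lambda\log20>95\Lambda$. In both cases the remainder is at most $17R_\delta/24$.

The numerical optimization in \cite[Section 4.3]{Bar22} leads to some $\lambda\in(1.29,1.3)$ and to the remainder
\[
3292\,\frac{B^2}n\Big(1+\log\frac{\E\,\cN_1(T_B\cG,X_{1:n},0.094B/n)}\delta\Big).
\]
For such $\lambda$ we have $K(\lambda)<15.4$ and $40(\lambda+1)\cdot0.094<8.7$. Thus $3292$ can be replaced by $15.4$, with no other change. We have not tried to optimize the factor $40$ in front of the radius.
\end{rem}

\begin{rem}[Large families]
Suppose that the empirical $L^2$ entropy of $T_B\cG$ at radius $s$ is $O(s^{-\alpha})$, uniformly in the sample, where $0<\alpha<2$. By Dudley's bound, the part of the family in a ball of radius $s$ has Rademacher complexity $O(\sqrt n\,s^{1-\alpha/2})$. With $s=n^{-1/(2+\alpha)}$ and $\delta$ fixed, the remainder in \eqref{eq:main} is $O(n^{-2/(2+\alpha)})$. So $\cN_\cR$ recovers the classical rate, whereas the same entropy bound inserted in \eqref{eq:mainls} gives only $n^{-1/(1+\alpha)}$.
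\end{rem}

\begin{rem}[Dependent samples]
Let $Z_{1:n}$ be dependent, with mixing coefficients $\beta_{Z_{1:n}}(m)$ as in \cite[Section 2.2]{Bar22}. Let $Z^*_{1:n}$ be independent with the same marginals. Deleting coordinates does not increase $W$. We may therefore apply \eqref{eq:mgfW} to each residue class of indices modulo $m$, and combine the results by \cite[Lemma 2.1]{Bar22}. This gives \eqref{eq:main} with probability at least $1-\delta-n\beta_{Z_{1:n}}(m)$ and remainder
\[
m\Big(K(\lambda)\frac{B^2}n\log\frac{m\,\E\,\cN_\cR(T_B\cG,X^*_{1:n},r)}\delta+40(\lambda+1)Br\Big).
\]
We make no claim of optimality for this extension.
\end{rem}

\subsection{Confidence intervals from the observed covering number}
\label{sec:obs}

The number $N$ in Theorem \ref{thm:main} depends on the laws of the covariates. The stronger inequality \eqref{eq:oneB} removes this dependence.

\begin{thm}
\label{thm:obs}
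Let $1<\lambda\le3/2$, $0<\epsilon\le1$ and $0<\delta<1$. With probability at least $1-\delta$, for all $g\in\cG$ and all $r\ge0$,
\begin{align*}
\cE(T_Bg)\le\lambda\hE(g)&+(1+\epsilon)K(\lambda)\frac{B^2}n\Big(\log\cN_\cR(T_B\cG,X_{1:n},r)+\frac8\epsilon\log\frac2\delta\Big)\\
&+40(1+\epsilon)(\lambda+1)Br .
\end{align*}
\end{thm}

\begin{proof}
Take $B=1$ and keep the notation \eqref{eq:par}. Here $\eta\le1/6$ and $\theta\le1/9$, so $L<15$. Write $W=W((T_1\cG)(X_{1:n}))$. We first prove that
\begin{align}
\label{eq:frac}
\E e^{\rho\theta n\Delta}\le\E W^\rho\qquad\text{for }0<\rho\le1 .
\end{align}
As before, it suffices to treat a finite subfamily. Let $H_k$ be as in \eqref{eq:hyb}, and let $\E_k$ denote integration in $Z_k$ alone. For the weights \eqref{eq:weights}, put $\pi^*=\max_f\pi_f$ and $H^*=\int\pi^*\,d\xi_{1:k-1}\in(0,\infty)$. Note that $H_k=\int\pi^*\Phi_{\pi/\pi^*}(X_k)\,d\xi_{1:k-1}$. We use \eqref{eq:oneB}, then Jensen's inequality for the probability density $\pi^*/H^*$, and then $1+a\le e^a$:
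\begin{align*}
\E_kH_{k-1}&\le\int\pi^*\big(1+\E_k\log\Phi_{\pi/\pi^*}(X_k)\big)\,d\xi_{1:k-1}\\
&\le H^*\big(1+\E_k\log(H_k/H^*)\big)\le\exp(\E_k\log H_k).
\end{align*}
Two more applications of Jensen's inequality give
\[
\E_kH_{k-1}^\rho\le(\E_kH_{k-1})^\rho\le\exp(\rho\,\E_k\log H_k)\le\E_kH_k^\rho .
\]
Hence $\E H_0^\rho\le\E H_n^\rho$, which proves \eqref{eq:frac}.

Now let $\rho=\epsilon/4$ and $x=\log(2/\delta)$, so that $16^\rho=2^\epsilon\le1+\epsilon$. By \eqref{eq:frac}, Markov's inequality and Lemma \ref{lem:Wcon}, with probability at least $1-\delta$,
\[
\rho\theta n\Delta\le\log\E W^\rho+x\le(1+\epsilon)(\rho\log W+2x).
\]
It remains to divide by $\rho\theta n$ and to apply Lemma \ref{lem:Wup}, which holds for all $r$ at once.
\end{proof}

\subsection{The $L^2$-error with a bounded competitor}
\label{sec:bou}

\begin{cor}
\label{cor:bou}
Let $g_0\in\cG$ satisfy $|g_0|\le B$, let $1<\lambda<\lambda'$, and let $r,N,\delta$ be as in Theorem \ref{thm:main}. With probability at least $1-\delta$,
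\[
\cE(T_B\hat g)\le\lambda'\cE(g_0)+\frac{B^2}n\Big(K(\lambda)\log\frac{2N}\delta+\frac83\frac{\lambda\lambda'}{\lambda'-\lambda}\log\frac2\delta\Big)+40(\lambda+1)Br .
\]
\end{cor}

\begin{proof}
Take $B=1$ and $x=\log(2/\delta)$. With $u=(g_0-\phi_k)(X_k)$ and $s=|\phi_k(X_k)|$,
\[
\E[h_{g_0,k}(Z_k)^2|X_k]=u^2\big(u^2+4\operatorname{Var}(Y_k|X_k)\big)\le u^2\big((1+s)^2+4(1-s^2)\big)\le\tfrac{16}3u^2 .
\]
Also $h_{g_0,k}\le4$. By Bernstein's inequality, with probability at least $1-\delta/2$,
\[
\hE(g_0)\le\cE(g_0)+\sqrt{\frac{32\,\cE(g_0)x}{3n}}+\frac{4x}{3n}\le\Big(\sqrt{\cE(g_0)}+\sqrt{\frac{8x}{3n}}\Big)^2 .
\]
We have $\lambda(a+a')^2\le\lambda'a^2+\frac{\lambda\lambda'}{\lambda'-\lambda}a'^2$ for real $a,a'$, and $\hE(\hat g)\le\hE(g_0)$. The result follows from \eqref{eq:main} at level $\delta/2$.
\end{proof}

\begin{rem}
For families bounded by $B$, \cite[Theorem 4.2]{Bar22} bounds $\cE(\hat g)$ by $(6\lambda-5)\cE(\tilde g)+6R_{\delta/2}$. Take $g_0=\tilde g$, $\lambda'=2\lambda-1$ and $r=r_c$ in Corollary \ref{cor:bou}. The additional logarithmic term is at most $R_{\delta/2}/12$. By Remark \ref{rem:comp}, our bound is then at most $(2\lambda-1)\cE(\tilde g)+R_{\delta/2}$.
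\end{rem}

\section{Optimality of the constants}
\label{sec:opt}

We give a dual formula for $K(\lambda)$ in Section \ref{sec:dual}, and turn it into regression problems in Section \ref{sec:low}. Section \ref{sec:vc} treats families of given VC-dimension. Throughout this section $B=1$.

\subsection{A dual formula for $K(\lambda)$}
\label{sec:dual}

Let $v\ne\varphi$ belong to $[-1,1]$ and let $\eta>0$ be arbitrary. With $\psi=\psi_{v,\varphi}$ and $u=v-\varphi$, define
\begin{align}
\label{eq:pq}
I=1-\psi(\eta)+\eta\psi'(\eta)=\int_0^\eta s\psi''(s)\,ds>0,\qquad p=\frac{u^2}I,\qquad q=-\frac{\psi'(\eta)}I .
\end{align}
Let $\cP\subset\R^2$ be the convex hull of all these points $(p,q)$.

\begin{lem}
\label{lem:dual}
The supremum of $p-\lambda q$ over $\cP$ equals $K(\lambda)$ if $\lambda>1$, and is infinite if $0\le\lambda\le1$. Some point of $\cP$ has $q<0$.
\end{lem}

\begin{proof}
Let $\lambda>1$ and $\theta=1/K(\lambda)$. By \eqref{eq:defK} and convexity,
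\[
1-\theta u^2\ge\psi(\lambda\theta)\ge\psi(\eta)+(\lambda\theta-\eta)\psi'(\eta)=1-I+\lambda\theta\psi'(\eta).
\]
This says that $p-\lambda q\le K(\lambda)$. Conversely, let $\theta'>\theta$. For some $v\ne\varphi$, the function $s\mapsto\psi(\lambda s)-1+su^2$ is positive at $\theta'$. It vanishes at $0$, where its derivative is $(1-\lambda)u^2<0$, so it has a zero $\theta_0\in(0,\theta')$. For $\eta=\lambda\theta_0$ we find $I=\theta_0(u^2+\lambda\psi'(\eta))$, that is, $p-\lambda q=1/\theta_0>1/\theta'$.

If $0\le\lambda\le1$, fix $v\ne\varphi$ and let $\eta\to0$. Eventually $q>0$, and $p-\lambda q\ge p-q\sim2/\eta$. Finally, $\psi_{1,0}'(\eta)>0$ for large $\eta$, which gives $q<0$.
\end{proof}

Thus $K$ is convex and continuous on $(1,\infty)$. By \eqref{eq:Kbounds} it attains a minimum $K_*$. We have
\[
8.6<K_*<10.2 .
\]
For the lower bound, the minimum of $\psi_{1,-1/3}$ is $2^{-1/3}$; at the minimizer, $q=0$ and $p=16/(9(1-2^{-1/3}))$. For the upper bound, \eqref{eq:hoe} and convexity give $\psi_{v,\varphi}(1/4)\le e^{-u^2/8}\le1-\theta u^2$ with $\theta=(1-e^{-1/2})/4$. This is \eqref{eq:defK} for $\lambda=1/(4\theta)$.

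\subsection{Lower bounds for finite families}
\label{sec:low}

Fix a point $(p,q)=\sum_i\alpha_i(p_i,q_i)$ of $\cP$, where the $\alpha_i>0$ sum to one and $(p_i,q_i)$ and $I_i$ come from $(v_i,\varphi_i,\eta_i)$ through \eqref{eq:pq}. Let $t>0$. We describe a law of $(X,Y)$ on a finite space, from which an i.i.d.\ sample is drawn.

A \emph{block} has one point for each index $i$. This point has probability $\alpha_it/(I_in)$, and the response there is a sign with mean $\varphi_i$. The space $S$ consists of finitely many disjoint blocks, of total probability $\varrho<1$, and of one more point $*$, at which $Y=0$. Let $\phi$ be the regression function. Let $g_j$ take the values $v_i$ on the $j$th block and agree with $\phi$ elsewhere. Then
\begin{align}
\label{eq:risk}
n\cE(g_j)=pt .
\end{align}

\begin{lem}
\label{lem:blocks}
Let $\epsilon>0$ and $M=\lceil e^{(1+\epsilon)t}\rceil$. For any block $j$ and any set $J$ of $M$ blocks,
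\[
\PP\big(n\hE(g_j)\le qt\big)\ge e^{-t-o(t)}-\varrho,\qquad\PP\Big(\min_{j\in J}n\hE(g_j)\le qt\Big)\ge1-o(1)-\varrho .
\]
The terms $o(t)$ and $o(1)$ refer to $t\to\infty$. They do not depend on $n$ or on the total number of blocks.
\end{lem}

\begin{proof}
The binomial law with parameters $(n,\varrho)$ is within total variation distance $\varrho$ of the Poisson law with the same mean \cite{BH84}. At this cost, we may assume that the number of observations falling in the blocks is Poisson. The variables $n\hE(g_j)$ are then independent copies of $\sum_i\Sigma_i$. Here the $\Sigma_i$ are independent, and $\Sigma_i$ is a compound Poisson sum with intensity $T_i=\alpha_it/I_i$ whose summands are distributed as the variable $h$ in \eqref{eq:psi} for $(v_i,\varphi_i)$.

Write $\psi_i=\psi_{v_i,\varphi_i}$, and tilt the law of $\Sigma_i$ by the density $\exp(-\eta_i\Sigma_i+T_i(1-\psi_i(\eta_i)))$. Under the tilted law, $\Sigma_i$ is compound Poisson with mean $\alpha_iq_it$ and variance $T_i\psi_i''(\eta_i)$. By the central limit theorem, the tilted probability of $\{\alpha_iq_it-\sqrt t\le\Sigma_i\le\alpha_iq_it\}$ has a positive limit. On this event the density is at most $\exp(\alpha_it+\eta_i\sqrt t)$. Hence $\PP(\Sigma_i\le\alpha_iq_it)\ge e^{-\alpha_it-o(t)}$, and the product over $i$ gives the first bound. The second follows from $(1-e^{-t-o(t)})^M\to0$.
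\end{proof}

We shall also use the following consequence of the separation theorem.
\begin{quote}
$(*)$ Let $\mathcal Q\subset\R^2$ be convex. If for each $\nu\in[0,1]$ some $(a,a')\in\mathcal Q$ has $(1-\nu)a+\nu a'>0$, then some point of $\mathcal Q$ has two positive coordinates.
\end{quote}

\begin{thm}
\label{thm:opt}
Let $\lambda>1$ and $K',A>0$. In each of the following cases, there are an $n$, an i.i.d.\ sample and a finite family $\cG$ of $[-1,1]$-valued functions with the stated property.
\begin{enumerate}
\item[\rm(a)] If $K'<K(\lambda)$: $\cG=\{g\}$ and, for some $\delta\in(0,1)$,
\[
\PP\big(n(\cE(g)-\lambda\hE(g))>K'\log(1/\delta)+A\big)>\delta .
\]
\item[\rm(b)] If $K'<K(\lambda)$: with probability at least $0.9$,
\[
\max_{g\in\cG}n(\cE(g)-\lambda\hE(g))>K'\log|\cG|+A .
\]
\item[\rm(c)] If $K'<\min_{1<\mu\le\lambda}K(\mu)$: with probability at least $0.9$, every empirical minimizer satisfies
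\[
n\cE(\hat g)>\lambda n\max\{\cE(\tilde g),\hE(\tilde g)\}+K'\log|\cG|+A .
\]
\end{enumerate}
\end{thm}

\begin{proof}
In all three cases we first take $t$ large and then let $n\to\infty$, so that $\varrho\to0$.

For (a) and (b), Lemma \ref{lem:dual} gives $(p,q)\in\cP$ and $\epsilon>0$ with $p-\lambda q>(1+\epsilon)K'$. For (a) take one block and $\delta=e^{-(1+\epsilon)t}$. For (b) take $M$ blocks and $\cG=\{g_1,\dots,g_M\}$. Both claims follow from \eqref{eq:risk} and Lemma \ref{lem:blocks}.

For (c), Lemma \ref{lem:dual} shows that $(*)$ applies to the image of $\cP$ under $(p,q)\mapsto(p-K',\,p-\lambda q-K')$. Hence there are $(p,q)\in\cP$ and $\epsilon>0$ such that $q'=\max\{q,0\}+\epsilon$ satisfies
\begin{align}
\label{eq:gap}
p-\lambda q'>(1+\epsilon)K' .
\end{align}
Take $M$ blocks and $\cG=\{g_0,g_1,\dots,g_M\}$, where $g_0=\phi$ on the blocks and $g_0(*)=\sqrt{q't/n}$. Both $n\cE(g_0)$ and $n\hE(g_0)$ are at most $q't<pt$. In particular $\tilde g=g_0$. As $n\to\infty$, $n\hE(g_0)$ tends in probability to $q't>qt$. By Lemma \ref{lem:blocks}, with probability at least $0.9$ the function $g_0$ is not an empirical minimizer. On this event $n\cE(\hat g)=pt$, and \eqref{eq:gap} gives the claim.
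\end{proof}

\begin{rem}
The covering numbers of a finite family are at most its cardinality, at every radius. By (a), $K(\lambda)$ is therefore the smallest coefficient for which \eqref{eq:intro} can hold, whatever multiple of $B^2/n$ is added. By (a) and (b), neither the coefficient of $\log(1/\delta)$ nor that of $\log N$ in \eqref{eq:main} can be lowered, even if the other is raised. By (b), the coefficient of the entropy in Theorem \ref{thm:obs} is optimal up to the factor $1+\epsilon$. By (c), Corollary \ref{cor:bou} and the continuity of $K$, the infimum of the admissible coefficients of the entropy is exactly $\min_{1<\mu\le\lambda}K(\mu)$ when the family is bounded and the leading term is $\lambda\cE(\tilde g)$.
\end{rem}

\subsection{Families of given VC-dimension}
\label{sec:vc}

The VC-dimension of a family of functions is that of its subgraphs. Let $R(n,V)$ be the supremum of $\E\,\cE(T_1\hat g)$ over all problems as in Section \ref{sec:set} in which $\cG$ has VC-dimension at most $V\ge1$ and $\cE(\tilde g)=0$.

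\begin{thm}
\label{thm:vcasy}
As $n/V\to\infty$,
\[
R(n,V)=(K_*+o(1))\,\frac Vn\log\frac nV .
\]
The lower bound holds for i.i.d.\ samples and every choice of empirical minimizer.
\end{thm}

\begin{proof}
Choose $\lambda$ with $K(\lambda)=K_*$. We have $\cE(T_1\hat g)\le\Delta+\lambda\hE(\tilde g)$ and $\E\hE(\tilde g)=0$. By \eqref{eq:mgf} and Jensen's inequality,
\[
\E\,\cE(T_1\hat g)\le\frac{K_*}n\log\E\,\cN_1(T_1\cG,X_{1:n},r)+40(\lambda+1)r .
\]
Truncation does not increase the VC-dimension. Haussler's bound \cite{Hau95}, rescaled to the range $[-1,1]$, gives $\cN_1(T_1\cG,x_{1:n},r)\le e(V+1)(4e/r)^V$ for $0<r\le1$. The choice $r=V/n$ proves the upper bound.

For the lower bound, let $0<K'<K_*$ and $0<\epsilon<1$. By Lemma \ref{lem:dual}, $(*)$ applies to the image of $\cP$ under $(p,q)\mapsto(p-K',-q)$. So some $(p,q)\in\cP$ has $p>K'$ and $q<0$. Use the construction of Section \ref{sec:low} with $t=(1-\epsilon)\log(n/V)$ and with $V$ groups of $M=\lceil e^{(1+\epsilon)t}\rceil$ blocks each. Then $\varrho=O(t(n/V)^{-\epsilon^2})\to0$.

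Let $\cG$ consist of the functions obtained from $\phi$ by selecting at most one block in each group and putting the values $v_i$ on the selected blocks. All members of $\cG$ agree at $*$, and on two points of one group they take at most three pairs of values. A set shattered by the subgraphs thus has no point over $*$ and at most one point over each group. So $\cG$ has VC-dimension at most $V$, and it contains $\phi$.

The empirical loss is additive over the groups. An empirical minimizer therefore selects a block in every group that contains a block $j$ with $\hE(g_j)<0$. By Lemma \ref{lem:blocks}, each group contains such a block with probability $1-o(1)$. By \eqref{eq:risk},
\[
\E\,\cE(\hat g)\ge(1-o(1))\frac{Vpt}n\ge(1-o(1))(1-\epsilon)K'\,\frac Vn\log\frac nV .
\]
Letting $\epsilon\to0$ and $K'\to K_*$ completes the proof.
\end{proof}

\end{document}
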